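\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{Computing the $p$-values of local scan statistics on planar maps in time subexponential in the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_v$, $v\in V$, be multinomial counts with total $N$ on the districts of a planar map. Consider a scan statistic whose windows are connected and local, meaning that each district shares a window with a bounded number of others. We give a deterministic algorithm that evaluates its $p$-value to relative error $2^{-d}$ in time $L^{O(1)}2^{O(\sqrt{d\log q})}$. Here $L$ is the input length, and $q\le N+1$ bounds the counts that can occur without an exceedance. Nothing is assumed about the baseline or the size of the $p$-value. In comparison, the degree of the exact recursion along a chordal extension grows with the map, and the cost of importance sampling grows as $4^d$. Under the exponential time hypothesis, $\sqrt d$ cannot be replaced by $o(\sqrt d)$, even for Kulldorff's statistic with windows of at most two districts. The method applies quadrature rules to several disjoint cuts of the map, and combines the results so that their errors multiply while only two cuts are handled at a time. It extends to local windows in space--time and on lattices of any fixed dimension, with larger exponents.
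\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a set of $n$ districts with expected frequencies $\lambda_v$, and let the observed counts have the distribution
\[
 X_V=(X_v)_{v\in V}\sim \mathrm{Mult}(N;\lambda_V/\Lambda),\qquad \Lambda={\sum}_{v}\lambda_v .
\]
Let $Z_1,\ldots,Z_m$ be scan windows covering $V$, and let $\varphi_i(X_{Z_i})$ be a statistic for the window $Z_i$. The standard choice in spatial epidemiology is the likelihood ratio statistic of \cite{Kulldorff97}. The multiplicity-adjusted $p$-value of a threshold $c$ is
\begin{equation}
\label{p}
 p=P(A_1\cup\cdots\cup A_m),\qquad A_i=\{\varphi_i(X_{Z_i})\ge c\}.
\end{equation}
We ask how much computation is needed to know $p$ to $d$ significant binary digits, however small $p$ is.

Plain simulation fails when $p$ is small. For this reason, \cite{KTH15} proposed to evaluate (\ref{p}) exactly, by recursive summation over the cliques of a chordal extension. Their cost is a polynomial in $N$ whose degree is governed by the largest clique. On a square lattice of $n$ districts, with adjacent pairs as windows, every chordal extension has a clique of size at least $\sqrt n$. In their example with 44 municipalities and windows of at most two districts, more than $10^{14}$ summations were needed, and they reported a Bonferroni bound instead. Importance sampling \citep{KL83,NP01} handles large maps and small $p$, but its error is random and its cost grows as $4^d$.

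The main result is that the square root in the exponent can be moved from the number of districts to the number of digits. Let $G$ be the adjacency graph of the districts, which we call the map. We say that the windows are \textit{$\rho$-local} if each is connected in $G$ and the union of the windows containing any given district has at most $\rho$ elements. The $\lambda_v$ are rational, and the events $A_i$ are given by tables. For Kulldorff's statistic with windows of bounded size, these tables are computable in polynomial time. Throughout, $L$ is the length of the input with $N$ and $d$ written in unary, and time is counted in bit operations. Let $q$, $2\le q\le N+1$, be an integer such that
\begin{equation}
\label{q}
 A_i \mbox{ occurs whenever } X_v\ge q \mbox{ for some } v\in Z_i .
\end{equation}
The choice $q=N+1$ is always possible.

\begin{theorem}
\label{thm:main}
Suppose that the map is planar, and that either every window is a district or a pair of adjacent districts, or the windows are $\rho$-local for a fixed $\rho$. Then a deterministic algorithm returns $\widehat p$ with $|\widehat p-p|\le 2^{-d}p$ in time
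\[
 L^{O(1)}\,2^{O(\sqrt{d\log q})}.
\]
The constants depend only on $\rho$.
\end{theorem}

In particular, relative error $L^{-\kappa}$ costs $L^{O(\sqrt\kappa)}$ for $\kappa\ge1$. For each fixed $\gamma>0$, relative error $\varepsilon$ costs $L^{O(1)}\varepsilon^{-\gamma}$, where the degree in $L$ depends on $\gamma$. The theorem also yields exact $p$-values in time subexponential in $N$ (Corollary \ref{cor:exact}). Under the exponential time hypothesis, the dependence on $d$ is optimal for Kulldorff's statistic, and the dependence on $q$ is optimal for general statistics (Theorem \ref{thm:lower}).

The underlying result, Theorem \ref{thm:cost}, is not specific to scan statistics. It evaluates, to additive error $2^{-d}$ and at the same cost, the expectation of any product of local functions of modulus at most one of independent discrete variables on a planar graph. Earlier deterministic approximations of such expectations assume decay of correlations \citep{YZ13} or rare events \citep{Barvinok26}, or approximate the logarithm of the partition function \citep{GJM15}. For the related problem of shallow quantum circuits, additive approximations of polynomial cost are known \citep{BGM21,Coudron26}. We know of no earlier method for the general planar problem whose cost is polynomial in the size of the graph and grows more slowly than every power of $1/\varepsilon$.

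Our construction uses several known ideas. Cutting a planar graph along residue classes of layers is due to \cite{Baker94}, and we use it in the form given by \cite{DMW17}. Sampling a cut and summing out the other variables is cutset sampling \citep{BD07}; see also the product-form estimators of \cite{KCJ22}. These estimators keep the Monte Carlo rate. We combine several of them in a Boolean sum, as is done for smooth integrands in numerical analysis \citep{Smolyak63,Gordon71}. The closest precedent for evaluating such a sum is \cite{Nederlof20}, who used inclusion--exclusion over chains of separators to count small subgraphs of planar graphs exactly. What is new here is that, for nested cuts, the Markov property makes the quadrature errors multiply without any smoothness, keeps the costs from multiplying, and lets us choose the nodes deterministically.

Section \ref{sec:recursive} develops the method for independent variables under a structural assumption on the windows. Section \ref{sec:structure} verifies this assumption for maps. Section \ref{sec:p} treats $p$-values and completes the proof of Theorem \ref{thm:main}. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:summary} discusses the limitations.

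\section{Recursive computation with several cuts}
\label{sec:recursive}

In this section, $X_v$, $v\in V$, are independent and take at most $q$ values each, where $q\ge2$. Let $\chi_i$ be complex-valued functions with $|\chi_i|\le1$. We call the evaluation of
\begin{equation}
\label{I}
 I=E\Bigl[{\prod}_{i=1}^m\chi_i(X_{Z_i})\Bigr]
\end{equation}
a \textit{product problem}. The distributions and functions are given by tables with rational real and imaginary parts. Logarithms are to base 2.

Recall that a sequence of sets $B_1,B_2,\ldots$ has the running intersection property if, for each $B_k$ except the last, $B_k\cap\bigcup_{l>k}B_l$ is contained in a single later set. Such an ordering exists exactly when the sets can be placed on the nodes of a tree so that those containing any given index form a subtree \citep{BP93}.

\begin{definition}
A layering is a function $\ell:V\to\Z$ such that $|\ell(u)-\ell(v)|\le1$ whenever $u$ and $v$ lie in a common window. An $(h,w)$-decomposition consists of layerings $\ell_1,\ldots,\ell_h$ and a sequence $(B_k)$ with union $V$ and the running intersection property, such that

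(i) every window is contained in some $B_k$;

(ii) every $B_k$ has at most $w$ elements with any given value of $(\ell_1,\ldots,\ell_h)$.
\end{definition}

When $h=0$, condition (ii) says that $|B_k|\le w$. The usual recursive summation \citep{Lauritzen96,KTH15} then gives $I$ exactly in time $L^{O(1)}q^{w}$. Its intermediate values have $O(L)$ bits, since their moduli are at most one and their denominators divide the product of the input denominators. Planar maps have $h=1$. The following observation lowers $h$ by one.

\begin{proposition}
\label{prop:strip}
Suppose that an $(h,w)$-decomposition with $h\ge1$ is given. Let $U\subset V$ be such that $\ell_h(U)$ does not contain $r+1$ consecutive integers. Then the windows $Z_i\cap U$ have an $(h-1,rw)$-decomposition on $U$, which can be found in polynomial time.
\end{proposition}

\begin{proof}
Partition $U$ into strips according to the maximal runs of consecutive integers in $\ell_h(U)$. A window meets at most one strip. For each strip $U'$, the sequence $(B_k\cap U')_k$ has the running intersection property. Because the strips are disjoint, so does the concatenation of these sequences. On a strip, $\ell_h$ takes at most $r$ values, so (ii) holds for $\ell_1,\ldots,\ell_{h-1}$ with $rw$ in place of $w$.
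\end{proof}

Now let $h\ge1$, and fix an integer $t\ge2$. For $a$ modulo $2t$, put
\[
 V_a=\{v\mid \ell_h(v)\equiv a \ (\mathrm{mod}\ 2t)\},\qquad Y_a=X_{V_a}.
\]
If $V_a$ is empty, $Y_a$ is a constant. Every window lies in $V_a\cup V_{a+1}$ for some $a$. Assigning it to one such $a$, we obtain
\begin{equation}
\label{cycle}
 {\prod}_{i=1}^m\chi_i(X_{Z_i})={\prod}_{a=1}^{2t}f_a(Y_a,Y_{a+1}),\qquad |f_a|\le1 .
\end{equation}
We call $V_2,V_4,\ldots,V_{2t}$ the \textit{cuts}. For a value $y$ of $Y_{2j}$, define a function $g_j(y)$ of the two neighbouring classes by
\[
 g_j(y)(u,u')=f_{2j-1}(u,y)\,f_{2j}(y,u').
\]
Norms and inner products of such functions are those of $L^2$ for the distribution of $(Y_{2j-1},Y_{2j+1})$. Thus $\|g_j(y)\|\le1$. Given \textit{nodes} $y_{j,1},\ldots,y_{j,M}$, each of which is a value of the whole vector $Y_{2j}$, let
\[
 \xi_j=E[g_j(Y_{2j})],\qquad \widehat\xi_j=\frac1M\sum_{s=1}^M g_j(y_{j,s}).
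\]
For $J\subset\{1,\ldots,t\}$, let $I_J$ be the expectation of (\ref{cycle}) when $Y_{2j}$ is drawn uniformly from its list of nodes for each $j\in J$. The other classes keep their distributions, and all classes remain independent.

\subsection{The case where $t=2$}

Summing out the two cuts gives $I=E[\xi_1(Y_1,Y_3)\xi_2(Y_3,Y_1)]$. Similarly,
\[
 I_{\{1\}}=E[\widehat\xi_1\xi_2],\qquad I_{\{2\}}=E[\xi_1\widehat\xi_2],\qquad I_{\{1,2\}}=E[\widehat\xi_1\widehat\xi_2].
\]
Each of these three is an average of product problems in which a cut is held fixed, so Proposition \ref{prop:strip} applies. With random nodes, each estimates $I$ with an error of order $M^{-1/2}$. However,
\[
 I-\bigl(I_{\{1\}}+I_{\{2\}}-I_{\{1,2\}}\bigr)=E\bigl[(\xi_1-\widehat\xi_1)(\xi_2-\widehat\xi_2)\bigr],
\]
which is of order $M^{-1}$ by the Cauchy--Schwarz inequality. Since $I_{\{1,2\}}$ involves $M^2$ pairs of nodes, nothing has been gained yet. With $t$ cuts, the error will be of order $M^{-t/2}$, and pairs of nodes will still suffice.

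\subsection{The case of general $t$}

Put $y_{j+t,s}=y_{j,s}$. For $1\le j\le t$ and $j<j'\le j+t$, define an $M\times M$ matrix by
\begin{equation}
\label{T}
 T_{j,j'}(s,s')=E\Bigl[{\prod}_{a=2j}^{2j'-1}f_a(Y_a,Y_{a+1})\Bigm| Y_{2j}=y_{j,s},\ Y_{2j'}=y_{j',s'}\Bigr].
\end{equation}
Conditioning here means substituting the stated values. When $j'=j+t$, the two cuts coincide; we then use (\ref{T}) for $s=s'$ and set the other entries to zero.

\begin{theorem}
\label{thm:identity}
Let
\begin{equation}
\label{Ihat}
 \widehat I=\sum_{\emptyset\ne J\subset\{1,\ldots,t\}}(-1)^{|J|+1}I_J .
\end{equation}
For any choice of nodes,
\begin{equation}
\label{error}
 |I-\widehat I|\le{\prod}_{j=1}^t\|\xi_j-\widehat\xi_j\| .
\end{equation}
Moreover, for $J=\{j_1<\cdots<j_k\}$ and $j_{k+1}=j_1+t$,
\begin{equation}
\label{trace}
 I_J=M^{-k}\tr\bigl(T_{j_1,j_2}T_{j_2,j_3}\cdots T_{j_k,j_{k+1}}\bigr).
\end{equation}
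\end{theorem}

\begin{proof}
Consider the multilinear form
\[
 \Phi(\psi_1,\ldots,\psi_t)=E\Bigl[{\prod}_{j=1}^t\psi_j(Y_{2j-1},Y_{2j+1})\Bigr].
\]
Given the odd classes, the cuts are independent. Hence $I=\Phi(\xi_1,\ldots,\xi_t)$, and $I_J$ is obtained by replacing $\xi_j$ with $\widehat\xi_j$ for $j\in J$. By multilinearity,
\[
 I-\widehat I=\sum_{J\subset\{1,\ldots,t\}}(-1)^{|J|}I_J=\Phi(\xi_1-\widehat\xi_1,\ldots,\xi_t-\widehat\xi_t).
\]
Let $\Psi_j$ be the matrix with entries
\[
 P(Y_{2j-1}=u)^{1/2}\,\psi_j(u,u')\,P(Y_{2j+1}=u')^{1/2}.
\]
Its Frobenius norm is $\|\psi_j\|$, and $\Phi(\psi_1,\ldots,\psi_t)=\tr(\Psi_1\cdots\Psi_t)$. Since $t\ge2$ and the Frobenius norm is submultiplicative,
\[
 |\tr(\Psi_1\cdots\Psi_t)|\le\|\Psi_1\|_F\,\|\Psi_2\cdots\Psi_t\|_F\le{\prod}_j\|\psi_j\| .
\]
This proves (\ref{error}).

For (\ref{trace}), fix the node $y_{j_i,s_i}$ on each cut in $J$. The product (\ref{cycle}) splits into $k$ arcs, which depend on disjoint sets of the remaining classes. Its expectation is therefore $\prod_{i=1}^kT_{j_i,j_{i+1}}(s_i,s_{i+1})$, where $s_{k+1}=s_1$. Averaging over $s_1,\ldots,s_k$ gives (\ref{trace}).
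\end{proof}

If all nodes are drawn independently from the distributions of the cuts, then $\widehat I$ is unbiased, and (\ref{error}) gives $E|I-\widehat I|^2\le M^{-t}$. The number of expectations (\ref{T}) is at most $t^2M^2$.

\subsection{Deterministic choice of the nodes}

The $j$th factor in (\ref{error}) involves only three consecutive classes. Therefore, we can compute it and make it small without knowing $I$. We choose the nodes greedily, as in kernel herding \citep{CWS10}, and construct each node by the method of conditional expectations.

\begin{proposition}
\label{prop:nodes}
For each $j$, nodes with $\|\xi_j-\widehat\xi_j\|^2\le2/M$ can be found deterministically by solving $O(nqM^3)$ product problems to additive error $1/(8nM^2)$. Each of these problems has variables with at most $q^2$ values and an $(h-1,3w)$-decomposition.
\end{proposition}

\begin{proof}
We omit the subscript $j$ and write $Y=Y_{2j}$. Let $S_k=\sum_{s\le k}(g(y_s)-\xi)$, with $S_0=0$. Given the first $k-1$ nodes, define
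\[
 R(y)=\|S_{k-1}+g(y)-\xi\|^2=\Bigl\|{\sum}_{s<k}g(y_s)+g(y)-k\xi\Bigr\|^2 .
\]
Because $g(Y)-\xi$ has mean zero and $\|g\|\le1$, we have $E[R(Y)]\le\|S_{k-1}\|^2+1$.

Fix the coordinates of $y_k$ one at a time. For each value of the next coordinate, evaluate to within $1/(2n)$ the conditional expectation of $R(Y)$ given that value and the coordinates already fixed. Choose a value with the smallest estimate. The current conditional expectation is an average of the candidate ones, so it increases by at most $1/n$. After at most $n$ steps,
\[
 \|S_k\|^2=R(y_k)\le\|S_{k-1}\|^2+2 .
\]
Hence $\|\widehat\xi-\xi\|^2=\|S_M\|^2/M^2\le2/M$.

It remains to evaluate the conditional expectations. Expand the second expression for $R$. Each conditional expectation is a linear combination of at most $(k+1)^2$ terms of the form
\begin{equation}
\label{kernel}
 E\langle g(Y'),g(Y'')\rangle,
\end{equation}
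with coefficients whose absolute values sum to at most $4k^2$. Each of $Y'$ and $Y''$ is a fixed node, a copy of $Y$, or a copy of $Y$ with some coordinates fixed. They are independent, except in the term $\|g(y)\|^2$, where they are equal. In all cases, the pairs $(Y'_v,Y''_v)$, $v\in V_{2j}$, are independent of one another.

Regard each pair as one variable with at most $q^2$ values. Then (\ref{kernel}) is a product problem on $V_{2j-1}\cup V_{2j}\cup V_{2j+1}$. Each window assigned to $f_{2j-1}$ or $f_{2j}$ contributes its function evaluated with $Y'$, multiplied by the conjugate of its function evaluated with $Y''$. Since $2t\ge4$, Proposition \ref{prop:strip} applies with $r=3$. An error of $1/(8nM^2)$ in each term gives a total error of at most $1/(2n)$, and we take the real part as the estimate.
\end{proof}

\subsection{Computational cost}

\begin{algorithm}
\label{alg}
If $h=0$, use the exact recursion. Otherwise, proceed as follows.
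\begin{itemize}
\item[Step 1.] Choose $M$ nodes on each of the $t$ cuts by Proposition \ref{prop:nodes}.
\item[Step 2.] Evaluate the entries of the matrices (\ref{T}).
\item[Step 3.] Compute $\widehat I$ from (\ref{Ihat}) and (\ref{trace}).
\end{itemize}
The product problems in Steps 1 and 2 are solved by the same algorithm, with $h-1$ in place of $h$.
\end{algorithm}

\begin{theorem}
\label{thm:cost}
Fix $h\ge0$. Suppose that a product problem is given with an $(h,w)$-decomposition, and put $b=w\log q$. With suitable $t$ and $M$, Algorithm \ref{alg} evaluates $I$ to additive error $2^{-d}$ in time
\[
 L^{O(1)}\,2^{O(b+b^{1/(h+1)}d^{\,h/(h+1)})},
\]
where the constants depend only on $h$.
\end{theorem}

\begin{proof}
We use induction on $h$. The case $h=0$ was treated above. For $h\ge1$, put
\[
 D=\lceil\max(d,b,\log L)\rceil,\qquad \Gamma=b^{1/(h+1)}D^{h/(h+1)}.
\]
Then $\Gamma=O(b+b^{1/(h+1)}d^{\,h/(h+1)}+\log L)$, so it suffices to prove the bound $L^{O(1)}2^{O(\Gamma)}$. Since $\Gamma\ge\max(b,\sqrt D)$, powers of $q$ and $D$ are absorbed in this bound. Choose
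\[
 t=1+\bigl\lceil(D/b)^{1/(h+1)}\bigr\rceil,\qquad M=2^{1+\lceil2(D+1)/t\rceil}.
\]
Both $bt^h$ and $D/t$ are of order $\Gamma$. Hence $M$ and $2^t$ are $2^{O(\Gamma)}$. We solve all subproblems to additive error $\eta=2^{-d'}$, where $d'$ is the least integer such that
\[
 \eta\le\min\Bigl(\frac1{8nM^2},\ \frac{2^{-D-t-2}}{t}\Bigr).
\]
Thus $d'=O(D)$. By requesting one more digit and rounding, we may assume that the answers have $O(D)$ bits.

By (\ref{error}) and Proposition \ref{prop:nodes}, $|I-\widehat I|\le(2/M)^{t/2}\le2^{-D-1}$. By (\ref{trace}), each $I_J$ is an average of products of at most $t$ numbers of modulus at most one. Its computed value is therefore in error by at most $(1+\eta)^t-1\le2t\eta$. The sum of these errors over $J$ is at most $2^{-D-1}$. The total error is at most $2^{-D}\le2^{-d}$.

There are $O(tnqM^3+t^2M^2)$ subproblems, each of length polynomial in $L$ and $D$. In (\ref{T}), a whole residue class is fixed, so Proposition \ref{prop:strip} gives an $(h-1,(2t-1)w)$-decomposition. In Step 1, the parameter $b$ becomes $6b$. Thus $b$ becomes at most $3tb$ in both steps. By induction, a subproblem costs $(LD)^{O(1)}$ times two to a power of order
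\[
 tb+(tb)^{1/h}D^{(h-1)/h}=O(bt^h)=O(\Gamma),
\]
where we used $D\le bt^{h+1}$. Finally, Step 3 takes $O(2^t\,tM^3)$ operations on numbers with $O(tD)$ bits.
\end{proof}

For $h=1$ and fixed $w$, the balance is simple. Exact summation over strips of $2t$ layers costs a factor $q^{O(t)}$, so we can afford $M=q^{\Theta(t)}$ nodes, and the error is then $q^{-\Omega(t^2)}$.

\section{Extraction of layered structure}
\label{sec:structure}

We call the vertices and edges of a graph its \textit{pair windows}. A decomposition for a family of windows also serves for every subfamily.

\subsection{Planar maps, space--time maps and lattices}

\begin{proposition}
\label{prop:maps}
The pair windows of $G$ have

(i) a $(1,3)$-decomposition if $G$ is planar;

(ii) a $(2,3)$-decomposition if $G$ is given as the Cartesian product of a planar graph and a path of time points;

(iii) an $(h,2)$-decomposition if $G$ is given as a subgraph of the lattice $\Z^{h+1}$.

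\noindent
If the pair windows of $G$ have an $(h,w)$-decomposition, then any $\rho$-local windows on $G$ have an $(h,\rho(3\rho)^hw)$-decomposition. All constructions take polynomial time.
\end{proposition}

\begin{proof}
Part (i) is the planar case of Theorem 12 of \cite{DMW17}. Their construction is as follows. Triangulate $G$, take a breadth-first search tree, and let $\ell(v)$ be the depth of $v$. For each face, let $B$ be the union of the three tree paths from its vertices to the root. These sets are arranged along the spanning tree of the dual graph formed by the edges outside the search tree.

For (ii), take the product of each of these sets with the whole time axis, and use time as the second layering. For (iii), use the first $h$ coordinates as layerings, and let $B_k$ consist of the points whose last coordinate is $k$ or $k+1$.

For the remaining assertion, which is similar to Lemma 9 of \cite{DMW17}, let $W_v$ be the union of the windows containing $v$. It is connected, it has at most $\rho$ elements, and $u\in W_v$ if and only if $v\in W_u$. Put
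\[
 B'_k={\bigcup}_{v\in B_k}W_v,\qquad \ell'_i=\lfloor\ell_i/\rho\rfloor .
\]
If $u\in W_v$, then $|\ell_i(u)-\ell_i(v)|<\rho$, so $\ell'_i$ is a layering. Every window lies in some $B'_k$. Also, $u\in B'_k$ exactly when $B_k$ meets $W_u$. Since $W_u$ is connected and every edge lies in some $B_k$, these $k$ form a subtree. Finally, fix a value of $(\ell'_1,\ldots,\ell'_h)$. Each element of $B'_k$ with this value belongs to $W_v$ for some $v\in B_k$ whose layers lie in $h$ fixed intervals of $3\rho$ integers. There are at most $(3\rho)^hw$ such $v$.
\end{proof}

Two standard families of windows are local. Suppose that the centroids of the districts are in general position, and fix $k$. The flexible scan of \cite{TT05} uses connected subsets of the $k$ districts nearest to a centroid. By the usual division of the plane into six cones, a district belongs to at most $6k$ such sets of $k$ districts, so $\rho\le6k^2$. The same bound holds for circular windows centred at centroids and containing at most $k$ districts. For these, we take $G$ to be the Delaunay triangulation, in which the points of a disc induce a connected subgraph.

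\subsection{Graphs with an excluded minor}

The \textit{window graph} joins two indices when they lie in a common window.

\begin{proposition}
\label{prop:minor}
Fix a graph $H$. A product problem whose window graph has no $H$ minor can be solved deterministically to additive error $2^{-d}$ in time $(Lq)^{O(1)}2^{O(\sqrt{d\log q})}$, with constants depending on $H$.
\end{proposition}

\begin{proof}
We use the structure theorem of \cite{RS03}, in the algorithmic form of \cite{DHK05}, together with the construction in Section 5 of \cite{DMW17}. They give a constant $a=a(H)$ and, in polynomial time, a tree decomposition of the window graph with two properties. First, adjacent bags share at most $a$ vertices. Second, after at most $a$ vertices are deleted from a torso, its pair windows have a $(1,a)$-decomposition. Here the torso of a bag is the induced graph with the intersections with adjacent bags made complete.

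Root the tree, and assign each window to a bag containing it. Let $C_\tau$ be the intersection of the bag $\tau$ with its parent, and let it be empty at the root. Let $\Xi_\tau(X_{C_\tau})$ be the conditional expectation, given $X_{C_\tau}$, of the product of the functions assigned to $\tau$ and its descendants. Then $|\Xi_\tau|\le1$, the value at the root is $I$, and
\[
 \Xi_\tau(X_{C_\tau})=E\Bigl[\prod_{i\ \mathrm{assigned\ to}\ \tau}\chi_i(X_{Z_i})\prod_{\sigma\ \mathrm{child\ of}\ \tau}\Xi_\sigma(X_{C_\sigma})\Bigm|X_{C_\tau}\Bigr].
\]
Every factor depends on a clique of the torso. Enumerate the at most $q^{2a}$ values on $C_\tau$ and the deleted vertices. For each of them, Theorem \ref{thm:cost} applies with $h=1$.

We compute the tables from the leaves to the root, rounding each entry into the unit disc, with a new error of at most $\eta$ at each bag. For numbers in the unit disc, $|\prod z_i-\prod z'_i|\le\sum|z_i-z'_i|$. Hence the final error is at most $\eta$ times the number of bags, and $\eta=2^{-d}L^{-O(1)}$ suffices. The bound follows from $\sqrt{\log L\log q}\le\log(Lq)$.
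\end{proof}

\section{Evaluation of the $p$-values}
\label{sec:p}

\subsection{A class of conditional distributions}

We now return to counts with a given total. Suppose that
\begin{equation}
\label{model}
 P(X_V=x)\propto{\prod}_{v\in V}a_v(x_v)\qquad\mbox{on}\quad{\sum}_vx_v=N .
\end{equation}
Here each $a_v(0),\ldots,a_v(N)$ is a nonnegative, rational, log-concave sequence whose support is an interval containing $0$. The multinomial distribution has $a_v(x)=\lambda_v^x/x!$. The class also contains the multivariate hypergeometric distribution, and the Dirichlet-multinomial distribution with rational parameters at least one. Since the $\lambda_v$ are arbitrary, the power under a hotspot alternative is covered as well.

\begin{theorem}
\label{thm:p}
Fix $h$ and $w$. Suppose that $X_V$ follows (\ref{model}), that $q$ satisfies (\ref{q}), and that an $(h,w)$-decomposition of the windows is given. Then a deterministic algorithm returns $\widehat p$ with $|\widehat p-p|\le2^{-d}p$ in time
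\[
 L^{O(1)}\,2^{O((\log q)^{1/(h+1)}d^{\,h/(h+1)})}.
\]
The bound for $h=1$ also holds if, instead, the window graph excludes a fixed minor.
\end{theorem}

\begin{proof}
Let $\varepsilon=2^{-d}$. We first reduce relative error to additive error. As in \cite{KL83}, classify an outcome by its first exceedance:
\[
 p=\sum_{i=1}^m\ \sum_{x:\,\varphi_i(x)\ge c}P(X_{Z_i}=x)\,\beta_{i,x},\qquad
 \beta_{i,x}=P\Bigl({\bigcap}_{j<i}A_j^{\,c}\Bigm|X_{Z_i}=x\Bigr).
\]
Terms of probability zero are omitted. There are at most $L$ terms, and the weights $P(X_{Z_i}=x)$ are obtained exactly by multiplying polynomials. The weights sum to $\sum_iP(A_i)\le mp$. It therefore suffices to find each $\beta_{i,x}$ to within $\varepsilon/m$.

Next we remove the condition on the total, by a representation that is classical in the multinomial case \citep{Levin81}. Fix $i$ and $x$, and let $U=V\setminus Z_i$ and $N'=N-\sum_{v\in Z_i}x_v$. If $N'=0$, then $X_U=0$ and $\beta_{i,x}$ is immediate. Otherwise, let $\alpha$ be the convolution of the sequences $a_v$, $v\in U$. It is log-concave \citep{Hoggar74}, and its support is an interval containing $0$ and $N'$. Put $\theta=\alpha(N'-1)/\alpha(N')$. Let $X'_v$, $v\in U$, be independent with
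\[
 P(X'_v=k)\propto a_v(k)\theta^k\quad(0\le k\le N),\qquad S={\sum}_{v\in U}X'_v .
\]
The distribution of $X'_U$ given $S=N'$ is that of $X_U$ given $X_{Z_i}=x$. The log-concave sequence $\alpha(s)\theta^s$ has equal positive values at $N'-1$ and $N'$, so $N'$ is a mode of $S$. With $K=nN+1$, we have $0\le S<K$, and hence $KP(S=N')\ge1$.

Let $\chi_j$ be the indicator that the counts in $Z_j$ have sum at most $N$ and give no exceedance, with the coordinates in $Z_i$ fixed at $x$. With $\omega=e^{2\pi\sqrt{-1}/K}$,
\begin{equation}
\label{fourier}
 \beta_{i,x}=\frac1{KP(S=N')}\sum_{k=0}^{K-1}\omega^{-kN'}
 E\Bigl[\prod_{v\in U}\omega^{kX'_v}\prod_{j<i}\chi_j(X'_{Z_j\cap U})\Bigr].
\end{equation}
The prefactor is at most one and is computed exactly. So we need each summand to within $\varepsilon/(mK)$. Choose $\zeta$ with rational real and imaginary parts such that $|\zeta|\le1$ and $|\zeta-\omega^k|\le\varepsilon/(4mK^2)$. Replacing $\omega^k$ by $\zeta$ and $\omega^{-k}$ by $\bar\zeta$ changes the summand by at most $\varepsilon/(2mK)$, because $S+N'\le2K$.

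By (\ref{q}), the functions $\chi_j$ depend on $X'_v$ only through $\min(X'_v,q)$. We may therefore replace $\zeta^{X'_v}$ by its conditional expectation given $\min(X'_v,q)$, which has modulus at most one. This gives a product problem whose variables take at most $q+1$ values. Its windows are singletons and the sets $Z_j\cap U$, so it inherits the decomposition, or the excluded minor.

Solve it to within $\varepsilon/(2mK)$ by Theorem \ref{thm:cost} or Proposition \ref{prop:minor}, and take the real part of (\ref{fourier}). The number of digits needed is $d+O(\log L)$. Since $\log q=O(\log L)$, the additional digits and the factor $q^{O(w)}$ contribute only $L^{O(1)}$.
\end{proof}

\subsection{Spatial and space--time scans}

Theorem \ref{thm:main} follows from Theorem \ref{thm:p} and Proposition \ref{prop:maps} with $h=1$. For local windows on a space--time map, the same results with $h=2$ give the cost $L^{O(1)}2^{O(d^{2/3}(\log q)^{1/3})}$.

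Because the error is guaranteed, sufficiently many digits determine the exact value.

\begin{corollary}
\label{cor:exact}
In the setting of Theorem \ref{thm:main}, suppose that the $\lambda_v$ are integers with sum $\Lambda$. Then $p$ can be computed exactly in time
\[
 L^{O(1)}\,2^{O(\sqrt{N\log\Lambda\,\log q})}.
\]
\end{corollary}

\begin{proof}
The number $\Lambda^Np$ is an integer. Take $d=\lceil N\log\Lambda\rceil+2$ and round $\Lambda^N\widehat p$.
\end{proof}

Thus, up to logarithmic factors, the exponent $\sqrt n$ of the exact recursion can be replaced by $\sqrt N$. This is the relevant regime for a rare disease observed on a fine map.

\section{Optimality of the computational cost}
\label{sec:lower}

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. We use three known consequences.
\begin{itemize}
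\item[(E1)] Whether a graph with $n$ vertices has an independent set of a given size cannot be decided in time $2^{o(n)}$ \citep{IPZ01}.
\item[(E2)] For planar graphs, it cannot be decided in time $2^{o(\sqrt n)}$ \citep[Chapter 14]{Cygan15}.
\item[(E3)] Fix $h\ge1$. Consider $n$ variables with $Q$ values each, placed on a cubic box in $\Z^{h+1}$, with arbitrary constraints on adjacent pairs. Satisfiability cannot be decided in time $f(n)(nQ)^{o(n^{h/(h+1)})}$ for any computable $f$ \citep{MS14}.
\end{itemize}

Kulldorff's statistic for a window $Z$ is
\[
 N\,\psi\Bigl(\frac1N{\sum}_{v\in Z}X_v,\ \frac1\Lambda{\sum}_{v\in Z}\lambda_v\Bigr),
\]
where $\psi(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ for $x\ge y$, and $\psi(x,y)=0$ otherwise.

\begin{theorem}
\label{thm:lower}
Assume ETH, and consider multinomial counts with equal $\lambda_v$ and pair windows. For Kulldorff's statistic, with thresholds for which $q=2$, no deterministic algorithm attains relative error $2^{-d}$

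(i) in time $L^{O(1)}2^{o(\sqrt d)}$ on planar maps;

(ii) in time $L^{O(1)}2^{o(\sqrt{d/\log d})}$ on planar maps, even if it is known that $p\le n^{-1/2}$;

(iii) in time $L^{O(1)}2^{o(d)}$ on arbitrary graphs.

\noindent
For statistics given by arbitrary tables, and each fixed $h\ge1$,

(iv) no deterministic algorithm attains relative error $N^{-\kappa}$ on subgraphs of $\Z^{h+1}$ in time $f(\kappa)L^{o(\kappa^{h/(h+1)})}$ with $f$ computable.
\end{theorem}

In the setting of (iv), Theorem \ref{thm:p} gives time $L^{O(\kappa^{h/(h+1)})}$ for $\kappa\ge1$. Its exponent is therefore of the optimal order in every dimension $h+1\ge2$.

\begin{proof}
Let $G$ have $n$ vertices, let $2\le N<n$, and put $c=N\psi(2/N,2/n)>0$. The function $\psi$ is nondecreasing in $x$ and nonincreasing in $y$. Hence a pair window with two or more cases has statistic at least $c$, and we may take $q=2$. A window with at most one case has statistic at most $N\psi(1/N,1/n)$. This is at most $c/2$, because the Kullback--Leibler divergence is jointly convex and vanishes at $(0,0)$. Thus there is no exceedance exactly when the cases occupy $N$ distinct, pairwise nonadjacent districts. If $i_N(G)$ is the number of independent sets of size $N$, then
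\begin{equation}
\label{indep}
 p=1-\frac{N!}{n^N}\,i_N(G).
\end{equation}
Since $N!/n^N\ge e^{-n}$, the choice $d=2n+2$ distinguishes $i_N(G)=0$ from $i_N(G)>0$. Parts (i) and (iii) follow from (E2) and (E1).

For (ii), start from a planar graph $G_0$ with $k\ge2$ vertices, and add isolated vertices to obtain $G$ with $n=k^4$. For $2\le N\le k$, a union bound over pairs of cases gives
\[
 p\le\binom k2\frac{n+k^2}{n^2}\le n^{-1/2}.
\]
By (\ref{indep}), $d=O(k\log k)$ digits determine $i_N(G)$ exactly. The equations
\[
 i_N(G)=\sum_{j=0}^Ni_j(G_0)\binom{n-k}{N-j},\qquad N=2,\ldots,k,
\]
together with $i_0(G_0)=1$ and $i_1(G_0)=k$, determine all $i_j(G_0)$ successively. The total time would be $2^{o(\sqrt k)}$, contrary to (E2).

For (iv), take an instance of (E3) with $n\ge4$ variables and values in $\{0,\ldots,Q-1\}$. Add one isolated district, and put $\mu=(nQ)^2$ and $N=(n+1)\mu$. The statistic of an edge $\{u,v\}$ is $0$ if $(X_u-\mu,X_v-\mu)$ is an allowed pair of values, and is $1$ otherwise. Singletons have statistic $0$, and $c=1$. If the instance is unsatisfiable, then $p=1$.

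If it is satisfiable, give the remaining cases to the isolated district. This produces an outcome with no exceedance in which every count is within $nQ=\sqrt\mu$ of $\mu$. For an integer $|a|\le\sqrt\mu$, Stirling's bound gives
\[
 e^{-\mu}\frac{\mu^{\mu+a}}{(\mu+a)!}\ge\frac1{e\sqrt\mu}\prod_{i=1}^{|a|}\Bigl(1-\frac i\mu\Bigr)\ge\frac1{4e\sqrt\mu}\ge\frac1N .
\]
The multinomial probability of the outcome is at least the product of these Poisson probabilities. Hence $p\le1-N^{-(n+1)}$. Relative error $N^{-\kappa}$ with $\kappa=n+2$ distinguishes the two cases. Since $L$ is polynomial in $nQ$, the assertion follows from (E3).
\end{proof}

Part (iii) also shows that, when zero expected frequencies are allowed, locality cannot be weakened to a bound on the window size. Add a district with $\lambda_v=0$ to every window of a hard instance, and take the map to be the star centred at this district. The map is planar, the windows are connected and have at most three districts, and $p$ is unchanged.

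These results separate three cases among the minor-closed classes of maps, for pair windows and fixed $q$. If the class omits a planar graph, it has bounded treewidth \citep{RS86}, and the cost is polynomial by Theorem \ref{thm:p} with $h=0$. If it contains all planar graphs but not all graphs, the cost is $L^{O(1)}2^{O(\sqrt d)}$, and under ETH the order of the exponent cannot be lowered. If it contains all graphs, then under ETH the cost $L^{O(1)}2^{o(d)}$ is impossible.

\section{Summary and additional remarks}
\label{sec:summary}

We have determined, under ETH and up to constants in the exponent, the cost of $d$ significant digits of the $p$-value of a local scan statistic on a planar map. The size of the map affects only a polynomial factor. The exact recursion is still the basic step, but it is applied only to strips whose width depends on the required precision.

The results have three limitations. First, the degree of the polynomial factor grows with $\rho$. Circular scans whose windows contain a fixed fraction of the districts are therefore not covered. Second, the bounds are asymptotic. We have not optimized the constants or implemented the algorithm, and we do not claim that it is faster than importance sampling when only a few digits are needed. Third, the variables are discrete, so the normal and gamma models are not included.

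The optimality of the factor $\log q$ was proved for general statistics. Kulldorff's statistic depends only on window totals, and it remains open whether this allows a smaller dependence on $q$.

\end{document}
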